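# Euclidean-Projected Newton-Raphson Energy Management for Multi-Energy Systems: Exact Convergence Condition and Universal Price Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed event-triggered Newton-Raphson energy management, each participant scales its gradient by its own inverse Hessian and projects the result onto its own operating region. This paper determines what the network computes when the projection is Euclidean, for separable quadratic costs and polytopic regions. A region that couples two energy carriers imposes an exchange rate between them, namely the ratio of the two cost curvatures. If these rates are consistent and the triggering gains are large enough, the dispatch converges on every connected graph, but to the optimum of a reweighted problem. If they are inconsistent, however slightly, there are regions with the same coupling pattern for which an arbitrarily large fraction of the feasible loads has no equilibrium. Furthermore, the price dynamics are universal. Given $m$ carriers and any $m$ linearly independent Hessians, sufficiently many fixed-ratio units with sufficiently steep costs make the prices follow any polynomial flow of dimension $m-1$ in a trapping region, to any accuracy, on an infinite sequence of time windows. Thus, power, heat and gas prices can have any number of coexisting oscillations with condition numbers arbitrarily close to one. With unrestricted diagonal Hessians, they can follow the Lorenz flow. Finally, a two-unit example shows a price runaway after islanding.**

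***Index Terms*—Newton-Raphson, multi-energy systems, differentiated projection, event-triggered communication, price dynamics.**

## I. Introduction

A multi-energy system (MES) balances power, heat and gas at the same time. Some of its participants couple these carriers. For instance, a combined heat and power (CHP) unit operates in a polygon with slanted edges, and a flexible load limits the ratios between the carriers that it consumes. The energy management problem asks for the cheapest balanced dispatch under such local constraints.

Projected gradient dynamics solve this problem in a distributed way from any initial state [1]. To accelerate them, Li et al. [2] replaced each local gradient by a Newton direction. They also introduced dynamic event-triggered communication, of the type studied in [3], [4], and treated the islanded and network-connected modes together. Their algorithm thus combines three features: private Hessians, slanted constraints, and a Euclidean differentiated projection.

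It has long been known that a scaled gradient and a Euclidean projection need not fit together [5], [6]. The mismatch disappears if the projection uses the metric of the scaling [7]. For centralized iterations with unmatched metrics, Savanier et al. [8] gave sufficient convergence conditions and characterized the limit. Closest to the present setting, Bernstein et al. [9] showed that diagonal step sizes can produce a suboptimal fixed point and destroy monotonicity. They then modified the primal-dual iteration to avoid both effects.

These works do not describe a market in which each participant has a different mismatch. In such a market, the error might be a bounded loss of welfare that fades as the Hessians become well conditioned. This paper shows that the outcome depends instead on whether the mismatches agree with one another. The contributions are as follows.

1) An exact condition is found. For given Hessians and coupling pattern, the algorithm balances every feasible load for all polytopic regions, under large triggering gains, if and only if the curvature ratios are consistent. The limit then solves a reweighted problem, and a tight bound on its cost is obtained when the carrier costs are nonnegative.

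2) The failure is shown to be almost total in the worst case. Any inconsistency permits regions for which the loads having an equilibrium occupy an arbitrarily small fraction of the feasible loads.

3) A universality theorem is proved for the event-triggered algorithm itself, on any connected graph. Suitably designed fleets with steep costs approximately reproduce every polynomial flow of dimension $m-1$ in a trapping region. The local condition numbers may be arbitrarily close to one.

The third result is in the spirit of the Sonnenschein-Mantel-Debreu theorem [10], Smale's theorem on competing species [11], and recent simulation results for auctions [12]. Here, however, the underlying problem is a strongly convex quadratic program, and exact best responses would give a gradient flow. The proof borrows the ridge-function expansion used for neural networks [13].

## II. System Model and Problem Formulation

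### A. Participant Model

Consider $N\ge2$ participants and $m\ge2$ carriers. Participant $i$ has injection $x_i\in\mathbb R^m$, must-run load $d_i$, and cost

$$W_i(x_i)=\sum_{k=1}^mW_{ik}(x_{ik}),\qquad W_{ik}(\xi)=\tfrac12H_{ik}\xi^2+b_{ik}\xi,\quad H_{ik}>0. \tag{1}$$

A schedulable load is a negative injection. Write $H_i=\mathrm{diag}\{H_{ik}\}$ and $b_i=(b_{ik})_k$. The cross term of the CHP cost in [2] is set to zero, so the Jacobi approximation used there is the exact Hessian.

Each participant partitions the carriers into *blocks*. Its region $\Omega_i=\prod_B\Omega_{iB}$ is a product of nonempty polytopes $\Omega_{iB}\subset\mathbb R^B$, one for each block $B$. The partitions form the *coupling pattern*. A CHP unit has the block {power, heat}. A generator has only singleton blocks, as does the main network (MN) agent that is present in network-connected mode.

With $d=\sum_id_i$, the energy management problem is

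$$\min\ \sum_iW_i(x_i)\quad\text{s.t.}\quad\sum_ix_i=d,\quad x_i\in\Omega_i. \tag{2}$$

A dispatch satisfying these constraints is *balanced*, and $d$ is *feasible* if one exists. The minimizer is denoted by $x^*$.

### B. Distributed Algorithm

The participants communicate over a connected undirected graph with Laplacian $L$, neighbor sets $\mathcal N_i$ and degrees $n_i$. Let $\hat y_i,\hat z_i$ be the last broadcast values of the price estimate $y_i$ and the auxiliary state $z_i$. Put $e_i=\hat y_i-y_i$, $f_i=\hat z_i-z_i$ and $\bar y=\frac1N\sum_iy_i$. The algorithm of [2] is

$$\dot x_i=\Gamma_{\Omega_i}\big(x_i,\ H_i^{-1}(\hat y_i-\nabla W_i(x_i))\big), \tag{3}$$

$$\dot y_i=-\sum_{j\in\mathcal N_i}(\hat y_i-\hat y_j)-\sum_{j\in\mathcal N_i}(\hat z_i-\hat z_j)+d_i-x_i, \tag{4}$$

$$\dot z_i=\sum_{j\in\mathcal N_i}(\hat y_i-\hat y_j), \tag{5}$$

$$\dot Q_i=-\vartheta_{1,i}Q_i-\vartheta_{2,i}R_i, \tag{6}$$

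$$R_i=\vartheta_{3,i}|e_i|^2+\vartheta_{4,i}|f_i|^2-\tfrac14\sum_{j\in\mathcal N_i}|\hat y_i-\hat y_j|^2. \tag{7}$$

Here $x_i(0)\in\Omega_i$ and $Q_i(0)>0$. The vector $\Gamma_\Omega(x,v)$ is the Euclidean projection of $v$ onto the tangent cone of $\Omega$ at $x$. Participant $i$ broadcasts at $t=0$ and whenever $\vartheta_{5,i}R_i\ge Q_i$.

The trigger is called *admissible with gain $\theta\ge11/2$* if, for all $i$,

$$\vartheta_{1,i}>0,\quad0<\vartheta_{2,i}<1,\quad\vartheta_{5,i}>\frac{1-\vartheta_{2,i}}{\vartheta_{1,i}},\quad\vartheta_{3,i},\vartheta_{4,i}\ge\theta n_i. \tag{8}$$

Every choice allowed by [2, Theorem 1] is admissible with $\theta=17/3$, because the constant $\pounds_4$ there exceeds $1/3$.

*Remark 1:* In [2, (33)], the base point of $\Gamma$ is printed as $H_i^{-1}x_i$. This point need not belong to $\Omega_i$, where the operator is defined. In (3), the Euclidean operator of [2, Appendix B] is therefore evaluated at $x_i$. The proof in [2] uses identity (52) of that paper, which holds when $H_i$ preserves the normal cones of $\Omega_i$. This is true for boxes, but generally false for slanted faces. The results below show that the optimality conclusion of [2] fails for (3). Remark 2 explains how to recover it.

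Let $P_\Omega$ denote the Euclidean projection onto $\Omega$. At a constant price $p$, (3) is at rest exactly when $x_i=S_i(p)$, where

$$S_i(p)=P_{\Omega_i}\big(H_i^{-1}(p-b_i)\big),\qquad S(p)=\sum_iS_i(p). \tag{9}$$

By connectivity, (3)–(5) have an equilibrium with $e=f=0$ exactly when $S(p)=d$ for some $p$. Such a load $d$ is called *servable*.

## III. Main Results

### A. Consistent Exchange Rates

If carriers $k$ and $l$ lie in one block of participant $i$, call $H_{il}/H_{ik}$ its *exchange rate* between them. The rates are *consistent* if there is a positive diagonal matrix $\Lambda=\mathrm{diag}\{\Lambda_k\}$ such that

$$\Lambda_kH_{ik}=\Lambda_lH_{il}\quad\text{whenever }k,l\text{ lie in one block of participant }i. \tag{10}$$

Equivalently, the product of the rates around every cycle of carriers equals one. In a power-heat system, all CHP units must have the same ratio of curvatures. The MN agent imposes no condition, so consistency does not depend on the operating mode.

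*Theorem 1:* Suppose that (10) holds, and fix a connected graph. Then every feasible load is servable. Moreover, there is $\theta_0$ such that, for every admissible trigger with gain $\theta\ge\theta_0$, every feasible load and every initial state, $x(t)$ converges to

$$x^\Lambda=\arg\min\Big\{\sum_i\sum_k\Lambda_kW_{ik}(x_{ik}):\ x\text{ balanced}\Big\}. \tag{11}$$

The number $\theta_0$ depends only on the graph, $\Lambda$, the $H_i$, and $\vartheta_{1,i},\vartheta_{2,i},\vartheta_{5,i}$. If all $W_{ik}$ are nonnegative on the regions, then

$$\sum_iW_i(x_i^\Lambda)\le\kappa\sum_iW_i(x_i^*),\qquad\kappa=\frac{\max_k\Lambda_k}{\min_k\Lambda_k}. \tag{12}$$

The proof is given in Appendix B. Section IV-B shows that $\kappa$ cannot be reduced. Note that the curvature ratio of a single CHP unit reweights the costs of every participant.

*Remark 2:* If the projection in (3) uses the norm $(v^TH_iv)^{1/2}$, as in [7], then (21) below holds with $\Lambda=I$. The same proof then gives $x(t)\to x^*$ under large gains, without any consistency condition. Thus, the choice of metric is the only source of the failures studied next.

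### B. Inconsistent Exchange Rates

*Theorem 2:* Fix Hessians and a coupling pattern for which the rates are inconsistent, and let $\delta>0$. There are full-dimensional regions with this pattern such that, for every choice of the $b_i$,

$$\mathrm{vol}\{\text{servable loads}\}\le\delta\,\mathrm{vol}\{\text{feasible loads}\}.$$

For a load that is not servable, $x(t)$ does not converge to a balanced dispatch. This holds for every connected graph, admissible trigger and initial state.

The proof is given in Appendix C. It uses thin, specially oriented regions. Section IV-A shows that unservable loads also occur for ordinary quadrilaterals. Together, Theorems 1 and 2 give the exact condition.

*Corollary 1:* For fixed Hessians, coupling pattern and connected graph, the following are equivalent.

1) The exchange rates are consistent.

2) For all regions with this pattern and all $b_i$, every feasible load is servable.

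3) There is an admissible trigger under which $x(t)$ converges to a balanced dispatch, for all such regions, all $b_i$, all feasible loads and all initial states.

### C. Universal Price Dynamics

It remains to ask what the prices can do when they do not settle. A *fixed-ratio unit* is a participant whose region is a segment $\{\xi v:0\le\xi\le r\}$. A back-pressure CHP unit is an example.

Let $G$ be a polynomial vector field with flow $\varphi$. A nonempty compact set $K$ is a *trapping region* if $\varphi_\tau(K)\subset\mathrm{int}\,K$ for all $\tau>0$.

*Definition 1:* A class of participants *reproduces $G$ on $K$* if, for all $\delta,T>0$, there are a finite fleet from the class and a feasible load with the following property. Fix any connected graph on the fleet, any admissible trigger, any division of the load, and any $r_0>0$. Divide all costs by a sufficiently small $\varepsilon>0$, and put $p(\tau)=\varepsilon\bar y(N\tau/\varepsilon)$. Then every solution of (3)–(7) with

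$$p(0)\in K,\qquad|y_i(0)-\bar y(0)|,\ |z_i(0)|,\ Q_i(0)\le r_0$$

satisfies, for every integer $n\ge0$ and every $\tau\in[0,T]$,

$$p(nT)\in K,\qquad\big|p(nT+\tau)-\varphi_\tau(p(nT))\big|\le\delta. \tag{13}$$

Thus, the rescaled price follows true orbits of $G$ on consecutive windows of prescribed length, for all time.

*Theorem 3:*

1) Let $H^1,\dots,H^m$ be linearly independent positive diagonal matrices. Let $F$ be any polynomial vector field on $\mathbb R^{m-1}$ with a trapping region $K_0$. There are linear coordinates $(u,s)\in\mathbb R^{m-1}\times\mathbb R$ on the price space and constants $\alpha,\beta>0$ such that

$$\frac{du}{d\tau}=\alpha F(u),\qquad\frac{ds}{d\tau}=-\beta s \tag{14}$$

is reproduced on $K_0\times[-1,1]$. The units used are fixed-ratio units with entrywise positive directions $v$, whose Hessians are positive multiples of the $H^a$.

2) Fixed-ratio units with unrestricted positive diagonal Hessians reproduce, on any trapping region, every polynomial field $G$ on $\mathbb R^m$ for which each $\partial G_k/\partial p_k$ is a nonpositive constant.

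The proof is given in Appendix D.

*Remark 3:* For $m=2$, the hypothesis of 1) says exactly that two CHP types have inconsistent rates. For any $m$, it is met by $H^a=I+\varsigma E_a$, where $\varsigma>0$ is arbitrary and $E_a$ is the $a$th diagonal matrix unit. These matrices have condition number $1+\varsigma$. Hence no bound greater than one on the local condition numbers excludes this behavior.

*Remark 4:* Projections are monotone and the $H_i$ are diagonal, so the $k$th component of $S(p)$ is nondecreasing in $p_k$. A field with $\partial G_k/\partial p_k>0$ somewhere is therefore not a uniform limit of fields $d-S$. This explains the contracting coordinate in 1) and the sign condition in 2).

## IV. Case Studies

All examples in this section are verified analytically.

### A. Price Runaway after Islanding

Two neighboring CHP units have $H_1=\mathrm{diag}\{1,2\}$, $H_2=\mathrm{diag}\{2,1\}$, $b_1=b_2=0$, and the same region

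$$\Omega=\{\xi\in\mathbb R^2:\ \xi\ge0,\ 3\xi_1+2\xi_2\le5,\ 2\xi_1+3\xi_2\le5\}.$$

Firstly, every load with total power plus heat above $31/8$ is unservable, although feasible totals reach $4$. Indeed, suppose $\xi\in\Omega$ and $\xi_1+\xi_2>15/8$. Then $2\xi_2>\xi_1$ and $2\xi_1>\xi_2$, so only the slanted constraints can be active. Every normal vector $\zeta$ at $\xi$ thus has $2\zeta_2\ge\zeta_1$. If $S_1(p)=\xi$, then $(p_1,p_2/2)=\xi+\zeta$, which forces $p_2>p_1$. By symmetry, unit 2 exceeds $15/8$ only if $p_1>p_2$. The total is therefore at most $2+15/8$.

Next, take the load $d=(7/4,7/4)$. The optimum is $x_1^*=(7/6,7/12)$, $x_2^*=(7/12,7/6)$, and no local constraint is active there. Consider the vertices $a_1=(5/3,0)$ and $a_2=(0,5/3)$. The vector

$$H_1^{-1}\mathbf 1=\tfrac13(3,2)+\tfrac16(0,-1)$$

is interior to the normal cone at $a_1$, and the symmetric statement holds at $a_2$.

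Start from $x_i(0)=a_i$ and $y_i(0)=\sigma\mathbf 1$. Run (4)–(7) with $x_i$ frozen at $a_i$. Then $\bar y=(\sigma+t/24)\mathbf 1$. By Lemma 1 in Appendix A, $|\hat y_i-\bar y|$ is bounded independently of $t$ and $\sigma$. For large $\sigma$, the vector $H_i^{-1}\hat y_i-a_i$ therefore stays in the normal cone at $a_i$, and (3) holds as well. Thus, for every admissible trigger, a shortage of $1/12$ in each carrier persists while both prices tend to infinity.

Such an initial state arises from a mode switch. Add an MN agent with cost $\frac12|x|^2+(\sigma-\frac1{12})\mathbf 1^Tx$ on $[-1,1]^2$. The state above, with an import of $1/12$ in each carrier and a suitable $z$ independent of $\sigma$, is an equilibrium of the network-connected mode. Islanding from it starts the runaway.

### B. Tightness of the Cost Bound

Let $1<\kappa'<\kappa$ and $d=(1,1)$. A CHP unit has Hessian $\varsigma\,\mathrm{diag}\{1,\kappa\}$, no linear cost, and region $\{\xi\ge0:\xi_1+\xi_2\le1\}$. A backup participant has singleton blocks, Hessian $\varsigma I$, linear coefficients $(1,\kappa')$, and region $[0,1]^2$. Then $\Lambda=\mathrm{diag}\{\kappa,1\}$.

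As $\varsigma\to0$, problem (2) tends to the minimization of $(1-\xi_1)+\kappa'(1-\xi_2)$. Its unique solution is $\xi=(0,1)$, with cost $1$. Problem (11) tends to the minimization of $\kappa(1-\xi_1)+\kappa'(1-\xi_2)$. Its unique solution is $\xi=(1,0)$, with true cost $\kappa'$. Letting $\kappa'\to\kappa$ shows that (12) is tight.

### C. Oscillations of Power, Heat and Gas Prices

Let $m=3$, use the Hessians of Remark 3, and choose

$$F(u)=-\prod_{j=1}^{2q-1}(|u|^2-j)\,u+(-u_2,u_1)$$

for any integer $q\ge1$. The $q$ annuli $\big||u|^2-j\big|\le1/2$, with $j$ odd, form a trapping region. Apply Theorem 3 with $T=\pi/\alpha$ and small $\delta$. A price starting in one annulus remains near it and makes approximately half a turn in every window.

The dispatch cannot converge along these solutions. Otherwise $dp/d\tau=d-\sum_ix_i$ would converge, necessarily to zero because $p$ is bounded. Hence one strongly convex problem has $q$ coexisting oscillations, each reached from a set of initial states with nonempty interior.

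Finally, the Lorenz field

$$G(p)=\big(10(p_2-p_1),\ 28p_1-p_2-p_1p_3,\ p_1p_2-\tfrac83p_3\big)$$

satisfies the hypothesis of Theorem 3, part 2). Every large ball centered at $(0,0,38)$ is a trapping region. The three prices can therefore follow Lorenz orbits in the sense of (13). This is an approximation statement, and an exact conjugacy is not claimed.

## V. Conclusion

For separable quadratic costs and polytopic regions, the Euclidean-projected Newton-Raphson algorithm is governed by the exchange rates hidden in its local Hessians. Consistent rates and large triggering gains lead to a reweighted optimum. Inconsistent rates can leave almost all feasible loads without an equilibrium, and $m$ independent Hessians suffice for universal price dynamics of dimension $m-1$. Good conditioning does not prevent these failures, whereas projection in the Hessian metric with large gains does. The corresponding classification for nonseparable costs remains open.

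## Appendix

### A. Preliminary Knowledge

Let $N_\Omega(x)$ be the normal cone. Two standard properties are used. Firstly, $\Gamma_\Omega(x,v)=v-\zeta$ for some $\zeta\in N_\Omega(x)$, and $|\Gamma_\Omega(x,v)|\le|v|$. Secondly, $(x-x')^T(\zeta-\zeta')\ge0$ for $\zeta\in N_\Omega(x)$ and $\zeta'\in N_\Omega(x')$. Between events, (3) is equivalent to a maximal monotone inclusion and has a unique Lipschitz solution in $\Omega_i$ [14].

For stacked vectors, write $L$ for $L\otimes I_m$, and put $\langle a,b\rangle=a^TLb$ and $\|a\|^2=\langle a,a\rangle$. Let $a^\perp$ be $a$ with its network average removed. Fix any stacked vector $x^\circ$, and choose $z^\circ$ with $Lz^\circ=\big((d_i)_i-x^\circ\big)^\perp$. Define

$$\tilde x=x-x^\circ,\quad\nu=y^\perp,\quad\omega=(z-z^\circ)^\perp,\quad\mathcal E=\sum_in_i(|e_i|^2+|f_i|^2),$$

$$U=|\nu|^2+\nu^T\omega+\tfrac32|\omega|^2+\sum_iQ_i. \tag{15}$$

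The quadratic part of $U$ is of the type used in [2]. It lies between $\frac12(|\nu|^2+|\omega|^2)$ and $2(|\nu|^2+|\omega|^2)$.

*Lemma 1:* Let $x(\cdot)$ be any bounded measurable input to (4)–(7), and let the trigger be admissible with gain $\theta$. Then $Q_i>0$, events do not accumulate in finite time, and almost everywhere

$$\mathcal E\le CU,\qquad\dot U\le-cU-\tfrac{\theta-5}2\mathcal E+C|\tilde x|^2. \tag{16}$$

The constants $c,C>0$ depend only on the graph and on $\vartheta_{1,i},\vartheta_{2,i},\vartheta_{5,i}$.

*Proof:* Between events, $\vartheta_{5,i}R_i\le Q_i$. Hence

$$\dot Q_i\ge-(\vartheta_{1,i}+\vartheta_{2,i}/\vartheta_{5,i})Q_i,\qquad\dot Q_i\le-\rho Q_i-R_i,$$

where $\rho=\min_i\{\vartheta_{1,i}-(1-\vartheta_{2,i})/\vartheta_{5,i}\}>0$. In particular, $Q_i>0$. Also,

$$\|e\|^2+\|f\|^2\le2\mathcal E,\qquad\sum_iR_i\ge\theta\mathcal E-\tfrac12\|\nu+e\|^2. \tag{17}$$

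It follows that $\theta\mathcal E\le\|\nu\|^2+2\mathcal E+\sum_iQ_i/\vartheta_{5,i}$. This proves the first inequality in (16).

Next, (4) and (5) give

$$\dot\nu=-L(\nu+e+\omega+f)-\tilde x^\perp,\qquad\dot\omega=L(\nu+e).$$

The derivative of the quadratic part of $U$ is therefore

$$-\|\nu\|^2-\|\omega\|^2+\langle2\omega-\nu,e\rangle-\langle2\nu+\omega,f\rangle-(2\nu+\omega)^T\tilde x.$$

Add the bound on $\sum_i\dot Q_i$, and use $5\mathcal E\ge\frac52(\|e\|^2+\|f\|^2)$. Completing squares yields

$$\dot U\le-\Sigma-(\theta-5)\mathcal E-\rho\sum_iQ_i-(2\nu+\omega)^T\tilde x, \tag{18}$$

$$\Sigma=\tfrac12\|\nu+2f\|^2+\|\omega-e+\tfrac12f\|^2+\|e+\tfrac12f\|^2.$$

By (17), $\|\nu\|^2+\|\omega\|^2\le4\Sigma+24\mathcal E$. Since $(\theta-5)/2\ge1/4$,

$$\Sigma+\tfrac{\theta-5}2\mathcal E\ge\tfrac{\lambda_2}{96}(|\nu|^2+|\omega|^2),$$

where $\lambda_2$ is the smallest positive eigenvalue of $L$. Young's inequality applied to the last term of (18) proves the second inequality in (16).

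Consequently $U$, $\dot y$ and $\dot z$ are bounded. On a finite interval, $Q_i$ is bounded away from zero. An event requires $\vartheta_{3,i}|e_i|^2+\vartheta_{4,i}|f_i|^2\ge Q_i/\vartheta_{5,i}$, and it resets both errors to zero. The inter-event times on that interval thus have a positive lower bound. ∎

*Lemma 2:* Along any solution with an admissible trigger, $g_i=|x_i-S_i(\bar y)|$ satisfies

$$g_i(t)\le e^{-t}g_i(0)+|H_i^{-1}|\int_0^te^{-(t-t')}\big(|\hat y_i-\bar y|+|\dot{\bar y}|\big)\,dt', \tag{19}$$

where $|H_i^{-1}|$ is the operator norm. If $x(t)$ converges to a balanced dispatch, then $d$ is servable.

*Proof:* Put $\xi=S_i(\bar y)$. Then $\zeta'=H_i^{-1}(\bar y-b_i)-\xi$ belongs to $N_{\Omega_i}(\xi)$, and $|\dot\xi|\le|H_i^{-1}||\dot{\bar y}|$. Equation (3) reads

$$\dot x_i=H_i^{-1}(\hat y_i-\bar y)-(x_i-\xi)-(\zeta-\zeta'),\qquad\zeta\in N_{\Omega_i}(x_i).$$

Hence $\frac12\frac d{dt}g_i^2\le-g_i^2+g_i|H_i^{-1}|(|\hat y_i-\bar y|+|\dot{\bar y}|)$, which gives (19).

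Averaging (4) gives

$$\dot{\bar y}=\tfrac1N\Big(d-\sum_ix_i\Big). \tag{20}$$

If $x(t)$ tends to a balanced $x^\circ$, then $\dot{\bar y}\to0$. Lemma 1 gives $U\to0$, so $\hat y_i-\bar y\to0$. By (19), $S(\bar y(t))\to d$. The map $S$ is affine on each of finitely many polyhedra that cover $\mathbb R^m$. Its image is therefore closed and contains $d$. ∎

### B. Proof of Theorem 1

The normal cone of $\Omega_i$ is a product over the blocks. By (10), $\Lambda H_i$ is a positive scalar on each block, so it maps every normal cone onto itself. Multiplying (3) by $\Lambda H_i$ gives

$$\Lambda H_i\dot x_i=\Lambda(\hat y_i-\nabla W_i(x_i))-\zeta_i,\qquad\zeta_i\in N_{\Omega_i}(x_i). \tag{21}$$

Take $x^\circ=x^\Lambda$. The constraints of (11) are polyhedral, so a Lagrange multiplier exists. Writing it as $\Lambda p^\circ$, one has

$$\Lambda(p^\circ-\nabla W_i(x_i^\circ))\in N_{\Omega_i}(x_i^\circ).$$

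Multiplication by $(\Lambda H_i)^{-1}$ shows that $x_i^\circ=S_i(p^\circ)$. Thus, $d$ is servable.

Let $\tilde y_i=y_i-p^\circ$ and $\mu=\min_{i,k}\Lambda_kH_{ik}$. On stacked vectors, $\Lambda$ acts on each participant's component and commutes with $L$. Consider

$$V_0=\tfrac12\sum_i\tilde x_i^T\Lambda H_i\tilde x_i+\tfrac12\tilde y^T\Lambda\tilde y+\tfrac12\omega^T\Lambda\omega.$$

Since $x^\circ$ is balanced, $\dot{\tilde y}=-L(\nu+e+\omega+f)-\tilde x$. By (21) and the monotonicity of normal cones,

$$\begin{aligned}\dot V_0&\le-\mu|\tilde x|^2+\tilde x^T\Lambda e-\nu^T\Lambda L(\nu+e+f)+\omega^T\Lambda Le\\&\le-\mu|\tilde x|^2+C_1\big(|\tilde x|+\sqrt U\big)\sqrt{\mathcal E},\end{aligned} \tag{22}$$

where $C_1$ depends only on $\Lambda$ and $L$. Set $\sigma=\mu/(2C)$ and $V=V_0+\sigma U$. Combining (16) and (22) with Young's inequality gives

$$\dot V\le-\frac\mu4|\tilde x|^2-\frac{\sigma c}2U-\Big(\frac{\sigma(\theta-5)}2-\frac{C_1^2}\mu-\frac{C_1^2}{2\sigma c}\Big)\mathcal E.$$

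Choose $\theta_0$ so that the bracket is nonnegative for $\theta\ge\theta_0$. Then $V$ is bounded and $\tilde x$ is square integrable. Moreover, $\hat y$ is bounded, and hence so is $\dot x$. Barbalat's lemma gives $\tilde x\to0$.

Finally, let $W$ and $W^\Lambda$ be the objectives of (2) and (11). Under the nonnegativity assumption,

$$(\min_k\Lambda_k)W(x^\Lambda)\le W^\Lambda(x^\Lambda)\le W^\Lambda(x^*)\le(\max_k\Lambda_k)W(x^*).$$

This proves (12). ∎

### C. Proof of Theorem 2

Join two carriers when they lie in a common block. On some connected component of this graph, (10) has no positive solution. Give the blocks outside that component unit cubes. Both the feasible and the servable sets are products over the components, so it suffices to bound the volume ratio on the chosen one. We may therefore assume that the graph is connected.

For each block, define

$$V_{iB}=\Big\{v\in\mathbb R^B:\ \sum_{k\in B}v_k/H_{ik}=0\Big\}.$$

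These subspaces span $\mathbb R^m$. Indeed, a vector $(\Lambda_k)_k$ orthogonal to all of them satisfies the equalities in (10). By connectivity, its entries are all zero or all of one strict sign. Inconsistency excludes the second case.

Choose an orthonormal basis of each $V_{iB}$ and a unit normal to $V_{iB}$ in $\mathbb R^B$. Let $\Omega_{iB}$ be the centered rectangular box with half-width $1$ along the basis vectors and half-width $\gamma\le1$ along the normal.

List all basis vectors as $v_1,\dots,v_J$, with $v_j$ belonging to participant $i(j)$. Put $w_j=H_{i(j)}^{-1}v_j$. Projection onto a rectangular box acts separately along its axes. Therefore $|S(p)-S^0(p)|\le Nm\gamma$ for all $p$, where

$$S^0(p)=\sum_{j=1}^Jv_j\,P_{[-1,1]}\big(w_j^T(p-b_{i(j)})\big). \tag{23}$$

By construction, $w_j^T\mathbf 1=0$ for every $j$. The map $S^0$ has at most $3^J$ affine pieces, and the linear part of each annihilates $\mathbf 1$. Its image thus lies in a union of at most $3^J$ hyperplanes, and also in the ball of radius $J$.

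It follows that the servable loads have volume at most $C_2\gamma$, with $C_2$ independent of $\gamma$ and the $b_i$. The feasible loads contain $\sum_j[-1,1]v_j$. This set has a fixed positive volume because the $v_j$ span $\mathbb R^m$. Taking $\gamma$ small proves the volume bound. The last assertion of the theorem follows from Lemma 2. ∎

### D. Proof of Theorem 3

Let $K$ be the trapping region; in part 1), it is $K_0\times[-1,1]$ in the coordinates defined below. Fix a closed ball $\mathcal B$ containing the $1$-neighborhood of $K$. A *monotone ridge sum* is a finite sum

$$\sum_jv_j\,\phi_j(w_j^Tp),\qquad v_j=D_jw_j, \tag{24}$$

where $w_j\ne0$, $D_j$ is positive diagonal, and $\phi_j$ is continuous and nondecreasing on $w_j^T\mathcal B$.

Every polynomial is a finite sum of univariate polynomials in forms $w^Tp$, with $w$ taken from any prescribed nonempty open set. To see this, consider a linear functional on homogeneous polynomials of degree $n$ that annihilates all such $(w^Tp)^n$. It defines a polynomial in $w$ that vanishes on an open set, so the functional is zero.

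*Step 1: The field of part 1).* Put

$$h=\sum_aH^a\mathbf 1,\quad\beta=\mathbf 1^Th,\quad s=\mathbf 1^Tp,\quad u=p-sh/\beta.$$

Identify $\{u:\mathbf 1^Tu=0\}$ with $\mathbb R^{m-1}$. In these coordinates, (14) is the field $G(p)=-h\mathbf 1^Tp+\alpha F(u)$. The set $K$ is a trapping region for every $\alpha>0$. We show that $-G$ has the form (24) on $\mathcal B$ for small $\alpha$, with $w_j>0$ and $D_j\in\{H^1,\dots,H^m\}$.

By linear independence, $E_k=\sum_ac_{ka}H^a$ for some numbers $c_{ka}$. Let $\Psi_k$ be a polynomial whose derivative in $p_k$ is the $k$th component of $-F(u(p))$. With $\psi_a=\sum_kc_{ka}\Psi_k$,

$$-F(u(p))=\sum_kE_k\nabla\Psi_k=\sum_aH^a\nabla\psi_a. \tag{25}$$

Next, let $\mathbf e_k$ be the $k$th unit vector, and define

$$A_k=\mathbf 1\mathbf e_k^T+\mathbf e_k\mathbf 1^T-\mathbf 1\mathbf 1^T,\qquad B_a=\sum_kh_kc_{ka}A_k.$$

The $k$th row of $A_k$ is $\mathbf e_k^T$, so $E_kA_k=E_k$. Hence

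$$\sum_aH^aB_a=\sum_kh_kE_kA_k=\sum_aH^a.$$

For every $\sigma$, the symmetric matrices $\Phi_a=\mathbf 1\mathbf 1^T+\sigma(I-B_a)$ therefore satisfy

$$\sum_aH^a\Phi_a=h\mathbf 1^T. \tag{26}$$

The quadratic form of $B_a$ vanishes on the hyperplane orthogonal to $\mathbf 1$. Thus $I-B_a$ is positive definite on the kernel of $\mathbf 1\mathbf 1^T$, and $\Phi_a$ is positive definite for small $\sigma>0$. As $\sigma\to0$, $\Phi_a^{1/2}$ tends to $\mathbf 1\mathbf 1^T/\sqrt m$. Fix $\sigma$ so small that all $\Phi_a^{1/2}$ also have positive entries.

Write $\psi_a(p)=\sum_jg_{aj}(w_j^Tp)$ with entrywise positive $w_j$ and univariate polynomials $g_{aj}$. Choose $M>0$ with $g_{aj}''\ge-M$ on $w_j^T\mathcal B$. For small $\alpha>0$, the matrix $\Phi_a-\alpha M\sum_jw_jw_j^T$ is still positive definite with an entrywise positive square root. Let $q_{al}$ be the columns of that root. Then

$$\Phi_ap+\alpha\nabla\psi_a=\sum_lq_{al}(q_{al}^Tp)+\alpha\sum_jw_j\big[g_{aj}'(w_j^Tp)+Mw_j^Tp\big].$$

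All scalar functions on the right are nondecreasing on the relevant intervals. Multiply by $H^a$ and sum over $a$. By (25) and (26), the left side becomes $-G$, as required.

*Step 2: The field of part 2).* Here $-G_k=c_kp_k+g_k$, where $c_k\ge0$ and the polynomial $g_k$ does not involve $p_k$. Expand $g_k$ in forms $w^Tp$ with $w_k=0$. On a compact interval, each univariate polynomial is a difference of continuous nondecreasing functions. Extend these by constants to $\mathbb R$.

Thus, on $\mathcal B$, $-G$ is a sum of terms $v\phi(w^Tp)$ with $\phi$ nondecreasing. In each term, either $v=w=\mathbf e_k$, or $v=\pm\mathbf e_k$ and $w_k=0$. In both cases, $v_lw_l\ge0$ for every $l$. An arbitrarily small change of $v$ and $w$ makes all these products positive, and then $v=\mathrm{diag}\{v_l/w_l\}w$. Hence $-G$ is a uniform limit on $\mathcal B$ of monotone ridge sums.

*Step 3: Construction of the fleet.* Consider one term $v\phi(w^Tp)$ of (24), with $v=Dw$. By piecewise linear interpolation, $\phi$ is uniformly approximated by a constant plus finitely many ramps

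$$\xi\mapsto P_{[0,r]}\big(a(\xi-\xi_0)\big),\qquad a,r>0.$$

For each ramp, take a unit with region $[0,r]v$, Hessian $D/(a|v|^2)$, and linear coefficient $b$ satisfying $w^Tb=\xi_0$. By (9), its response is exactly

$$v\,P_{[0,r]}\big(a(w^Tp-\xi_0)\big).$$

Absorb the constants into $-d$, and subdivide a ramp if necessary so that $N\ge2$. For every $\eta>0$, this gives a fleet of the required class with

$$|d-S(p)-G(p)|\le\eta\quad\text{on }\mathcal B. \tag{27}$$

*Step 4: The event-triggered dynamics.* Decrease $\delta$ so that

$$\delta<\min\{1,\ \mathrm{dist}(\varphi_T(K),\mathbb R^m\setminus K)\}.$$

Let $\ell$ be a Lipschitz constant of $G$ on $\mathcal B$. Choose the fleet in (27) with $\eta=\delta e^{-\ell T}/(2T)$.

Dividing the costs by $\varepsilon$ replaces $H_i^{-1}$ by $\varepsilon H_i^{-1}$ and $S_i(y)$ by $S_i(\varepsilon y)$. It changes neither the regions nor (4)–(7). Since $x$ is bounded, Lemma 1 and (20) bound $|\hat y_i-\bar y|+|\dot{\bar y}|$ uniformly in $t$, $\varepsilon$ and the initial states of Definition 1. Lemma 2 then gives

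$$\Big|\sum_ix_i(t)-S(\varepsilon\bar y(t))\Big|\le C_3(e^{-t}+\varepsilon),$$

with $C_3$ independent of $\varepsilon$, $\vartheta_{3,i}$ and $\vartheta_{4,i}$. By (20),

$$\frac{dp}{d\tau}=d-S(p)+\Delta(\tau),\qquad\int_{nT}^{(n+1)T}|\Delta|\,d\tau\le C_3\varepsilon(1+T). \tag{28}$$

Take $\varepsilon$ so small that the last bound is at most $\delta e^{-\ell T}/2$. Suppose $p(nT)\in K$. As long as $p$ remains in $\mathcal B$, (27), (28) and Gronwall's inequality give

$$|p(nT+\tau)-\varphi_\tau(p(nT))|\le\big(\eta T+\tfrac12\delta e^{-\ell T}\big)e^{\ell T}=\delta,\qquad0\le\tau\le T.$$

Since $\varphi_\tau(K)\subset K$ and $\delta<1$, the price cannot leave $\mathcal B$ during this window. The choice of $\delta$ also gives $p((n+1)T)\in K$. Induction proves (13).

Finally, $\bar y$ is bounded along these solutions. By (20), the time average of $\sum_ix_i$ tends to $d$. The set $\sum_i\Omega_i$ is compact and convex, so it contains $d$. Hence the load is feasible. ∎
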